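\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{question}[definition]{Question}
\newtheorem*{problem}{\sc Hom$(\mathcal C)$}
\newcommand{\C}{\mathcal C}
\newcommand{\N}{\mathbb N}
\newcommand{\Csp}{\textsc{Csp}}

\begin{document}

\title[Plain-exponential graph homomorphism]{Graph Homomorphism in Plain-Exponential Time for Every Hereditary, Weakly Sparse, Small Class of Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask for which classes of targets one can decide whether an $n$-vertex graph $G$ has a homomorphism to an $h$-vertex graph $H$ in plain-exponential time $2^{O(n)}h^{O(1)}$. Earlier algorithms exploit some specific structure of $H$, such as bounded degree, a decomposition or a layout. We show that for sparse targets a counting condition is enough.

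Let $\C$ be a hereditary class that is weakly sparse (it excludes some $K_{t,t}$ as a subgraph) and small (it has at most $m!\,c^m$ labelled graphs on $m$ vertices). We prove that homomorphisms to graphs of $\C$ can be counted deterministically in plain-exponential time, also with lists and weights. This covers classes of polynomial expansion, of bounded stack or queue number, and all weakly sparse classes of bounded twin-width. The growth condition is sharp: unless $\mathsf{FPT}=\mathsf{W}[1]$, the result fails when $c$ is replaced by any computable, nondecreasing, unbounded function of $m$. For the same classes $\C$ we also obtain plain-exponential algorithms for (induced) subgraph isomorphism and a single-exponential bound on the expansion.
\end{abstract}

\maketitle

\section{Introduction}

This paper is about how the target of a homomorphism problem governs its exponential running time. A \emph{homomorphism} from a graph $G$ to a graph $H$ is a map $V_G\to V_H$ that sends edges to edges. For fixed $H$, deciding whether one exists is the \textsc{$H$-Coloring} problem, a constraint satisfaction problem (\Csp) that is \textsf{NP}-complete for every non-bipartite $H$~\cite{HN}. We let the target range over a class $\C$ of graphs.

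\begin{problem}
The input is a graph $G$ with $n$ vertices and a graph $H\in\C$ with $h$ vertices. The question is whether $G$ has a homomorphism to $H$.
\end{problem}

Exhaustive search takes about $h^n$ steps, and Cygan \emph{et al.}~\cite{Cygan} showed that time $h^{o(n)}$ is impossible for general targets under the exponential-time hypothesis. They asked which classes admit a \emph{plain-exponential} algorithm, that is, one running in time $2^{O(n)}h^{O(1)}$. For such a class the optimal bases
\[
\mathsf T(H)=\inf\{\gamma>1 : \textsc{$H$-Coloring}\text{ is solvable in time }\gamma^n n^{O(1)}\}
\]
are bounded over all $H\in\C$.

A base independent of $H$ is known for cliques~\cite{BHK}, and for targets of bounded degree, treewidth~\cite{FHK}, clique-width~\cite{Wahl} or extended clique-width~\cite{BD}. The closest result to ours is due to Carbonnel~\cite{Carb}. Using polymorphisms, he gave a plain-exponential algorithm for every class that excludes a topological minor. His method also handles bounded track number and an algebraic generalization of it, provided that a suitable coloring of $H$ can be computed. In the other direction, degeneracy $2$ is not sufficient under the exponential-time hypothesis~\cite{BCKM}.

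Baril, Couceiro and Lagerkvist~\cite{BCL} point out that general tools for studying $\mathsf T(H)$ are missing. They end by asking how the algebraic invariants that control $\mathsf T(H)$ relate to treewidth and to the width of Guillemot and Marx~\cite{GM}, the precursor of twin-width. We take up the complexity question behind theirs: what kind of structure keeps $\mathsf T(H)$ bounded? For sparse targets, it turns out to be enough that the class contains few graphs.

\begin{theorem}\label{thm:main}
Let $\C$ be a hereditary, weakly sparse, small class. There is a deterministic algorithm that, given a graph $G$ with $n$ vertices and a graph $H\in\C$ with $h$ vertices, counts the homomorphisms from $G$ to $H$ in time $2^{O(n)}h^{O(1)}$. In particular, $\sup_{H\in\C}\mathsf T(H)<\infty$.
\end{theorem}

The theorem applies to proper minor-closed classes~\cite{NSTW}, to classes of polynomial expansion~\cite{DN}, to classes of bounded stack or queue number, and to weakly sparse classes of bounded twin-width~\cite{TW2}; the references show that these classes are small. Some of them contain expanders, so small separators are not available. The algorithm is given no decomposition, layout or contraction sequence. It handles lists, costs and constraints of any arity (Theorem~\ref{thm:general}), and it uses exponential space.

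For the same classes we solve (induced) subgraph isomorphism in time $2^{O(n)}h^{O(1)}$. For comparison, the algorithm of~\cite{TW3} for bounded twin-width has parameter dependence $2^{O(n\log n)}$ and needs a contraction sequence, although it also covers dense graphs. We also recover Carbonnel's time bound for excluded topological minors and extend it to counting. Finally, smallness is the weakest bound on growth that can give such a result.

\begin{theorem}\label{thm:sharp}
Let $g$ be a computable, nondecreasing, unbounded function on the positive integers. There is a monotone, weakly sparse class $\mathcal D$ with at most $m!\,g(m)^m$ labelled $m$-vertex graphs for all large $m$, such that \textsc{Hom}$(\mathcal D)$ has no plain-exponential algorithm unless $\mathsf{FPT}=\mathsf W[1]$.
\end{theorem}

The main step towards Theorem~\ref{thm:main} is structural. We order $V_H$ so that the walks of length $L$ that start at a vertex $x$ and stay below $x$ can observe only $2^{O(L)}$ different sequences of neighbors above $x$. For sequences of length one, this is a bound on the strong coloring numbers of Kierstead and Yang~\cite{KY}. These were recently shown to be polynomial in classes of polynomial expansion~\cite{SCN}. Our algorithm needs the bound for whole sequences.

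Bonnet, Duron, Sylvester and Zamaraev~\cite{BDSZ} proved that hereditary, weakly sparse, small classes have bounded expansion, and our order makes the bound single-exponential. We borrow their idea of contradicting smallness by exhibiting many subgraphs, with a spanning structure to control the automorphisms. Our construction of the order is in the spirit of the closure lemma of Drange \emph{et al.}~\cite{Drange}, and the dynamic program is of the kind used on elimination forests in~\cite{PS}.

Section~\ref{sec:prel} fixes the terminology. Section~\ref{sec:alg} derives the algorithm from a good order, and Section~\ref{sec:order} constructs that order. Section~\ref{sec:cons} contains the applications and the proof of Theorem~\ref{thm:sharp}, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries}\label{sec:prel}

Graphs are finite and simple. We write $[m]=\{1,\dots,m\}$, and logarithms are binary. The closed neighborhood of a vertex $v$ is $N[v]$. For a set $S$ of vertices, $N(S)$ is the set of vertices outside $S$ with a neighbor in $S$.

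\subsection{Graph classes}

A class is \emph{hereditary} if it is closed under induced subgraphs, and \emph{monotone} if it is closed under subgraphs. It is \emph{weakly sparse} if, for some $t$, no member contains $K_{t,t}$ as a subgraph. It is \emph{$c$-small} if for every $m$ it has at most $m!\,c^m$ members with vertex set $[m]$, and \emph{small} if it is $c$-small for some $c\ge1$.

\begin{theorem}[{\cite[Theorem 1.1]{BDSZ}}]\label{thm:bdsz}
Every hereditary, weakly sparse, small class has bounded expansion. In particular, there is a $d$ such that its $m$-vertex members have at most $dm$ edges.
\end{theorem}

Every subgraph is a spanning subgraph of an induced subgraph. Closing such a class under subgraphs therefore multiplies the number of members on $[m]$ by at most $2^{dm}$. Hence it suffices to treat monotone small classes.

\subsection{Weighted \Csp s}

Fix a commutative semiring. An \emph{instance over $H$} consists of $n$ variables with domain $V_H$ and a list of constraints. A constraint has a nonempty tuple of variables, its \emph{scope}, and a table listing the assignments of the scope that have nonzero weight, together with their weights. We require that the values in each listed assignment are pairwise equal or adjacent in $H$. The \emph{value} of the instance is the sum, over all assignments of the variables, of the product of the weights of all constraints. We write $\|I\|$ for the size of an instance $I$, including $H$.

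Over $(\N,+,\times)$ this expresses counting homomorphisms, with or without lists. Over $(\min,+)$ it expresses minimum-cost homomorphism.

\subsection{Levels and tours}

A \emph{level function} is a map $\ell\colon V_H\to\N$. A vertex $v$ is \emph{low for $x$} if $\ell(v)\le\ell(x)$, and \emph{high for $x$} if $\ell(v)\ge\ell(x)$. A vertex can be both. We regard a linear order as an injective level function.

\begin{definition}
A \emph{tour at $x$} starts at $x$ and performs a sequence of steps. From the current vertex $v$, a step is either
\begin{enumerate}
\item a \emph{move} to a vertex of $N[v]$ that is low for $x$, or
\item a \emph{probe}, which stays at $v$ and reports a vertex of $N[v]$ that is high for $x$.
\end{enumerate}
The \emph{length} of the tour is its number of steps, and its \emph{output} is the sequence of reported vertices. A level function is \emph{$(A,K)$-good} if, for every $x$ and every $L\in[K]$, the tours at $x$ of length at most $L$ have at most $A^L$ distinct outputs.
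\end{definition}

Breaking ties between equal levels creates no new tours. So a good level function gives a good linear order with the same parameters.

\section{From good orders to algorithms}\label{sec:alg}

We eliminate variables in the order of their values. A good order keeps the number of boundary conditions small.

\begin{lemma}\label{lem:dp}
Given an instance $I$ over $H$ with $n$ variables and an $(A,2n)$-good linear order of $V_H$, the value of $I$ can be computed with $(2A^2)^n(n+\|I\|)^{O(1)}$ elementary and semiring operations.
\end{lemma}

\begin{proof}
Let $G$ be the graph on the variables in which two variables are adjacent if they occur in a common scope. Number the variables, and order the pairs (value, variable) lexicographically.

Let $S$ induce a connected subgraph of $G$, let $u\in S$ and $x\in V_H$, and let $\psi\colon N(S)\to V_H$ satisfy $(\psi(w),w)>(x,u)$ for all $w\in N(S)$. Consider the maps $\varphi\colon S\to V_H$ with $\varphi(u)=x$ and $(\varphi(v),v)<(x,u)$ for all $v\ne u$. Let $Z(S,u,x,\psi)$ be the sum, over these maps, of the product of the weights under $\varphi\cup\psi$ of the constraints whose scope meets $S$. All such scopes lie in $S\cup N(S)$.

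For each $S$ and $u$, fix a traversal of a spanning tree of $G[S]$ from $u$, and inspect each variable of $N(S)$ once, while visiting one of its neighbors. This takes at most $2n$ steps. If $Z(S,u,x,\psi)\ne0$, then some $\varphi$ makes all the weights nonzero. This $\varphi$ turns the traversal into a tour at $x$ whose output lists the values of $\psi$. So there are at most $A^{2n}$ candidates for $\psi$. We list them by following the fixed sequence of moves and probes, keeping all attainable pairs (output so far, current vertex). There are at most $A^{2n}h$ such pairs after each step.

Put $\psi'=\psi\cup\{u\mapsto x\}$, and let $\omega$ be the product of the weights under $\psi'$ of the constraints whose scope meets $S$ exactly in $u$. Every other scope that meets $S$ meets exactly one component $S'$ of $G[S\setminus\{u\}]$. Splitting according to the largest pair in each component gives
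\[
Z(S,u,x,\psi)=\omega\prod_{S'}\ \sum_{\substack{u'\in S',\ x'\in V_H\\ (x',u')<(x,u)}} Z\bigl(S',u',x',\psi'|_{N(S')}\bigr).
\]
We evaluate this for all candidates by increasing $|S|$, treating all other entries as zero. The value of $I$ is the product, over the components $S$ of $G$, of $\sum_{u,x}Z(S,u,x,\emptyset)$.
\end{proof}

\section{Good orders in small classes}\label{sec:order}

In this section $H$ belongs to a monotone $c$-small class. We first reduce tours to simpler objects called combs. We then show that $H$ cannot contain many large families of combs with little overlap. Finally, we use this to build a level function.

\subsection{Combs}

\begin{definition}
A \emph{shape} is a sequence $(b_0,\dots,b_p)$ of nonnegative integers, and its \emph{size} is $\sum_a(b_a+1)$. Given a level function, a \emph{comb at $x$} of this shape consists of
\begin{enumerate}
\item a path $s_0\dots s_p$ of distinct vertices, all low for $x$, with $s_0\in N[x]$, called the \emph{spine};
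\item for each $a$ with $b_a>0$, a vertex $y_a$ that is high for $x$, called a \emph{tip}. It must be reachable from $s_a$ by a walk of length at most $b_a$ whose vertices, except possibly the last, are low for $x$.
\end{enumerate}
The \emph{trace} of the comb is its sequence of tips.
\end{definition}

There are $2^{k-1}$ shapes of size $k$.

\begin{lemma}\label{lem:comb}
Suppose that for every vertex $x$ and every shape of size $k\le3K+1$, the combs at $x$ of that shape have at most $D^k$ traces. Then the level function is $(216D^4,K)$-good.
\end{lemma}

\begin{proof}
Consider a tour at $x$ of length at most $L\le K$, with $q$ probes. A \emph{segment} is an interval of its steps, possibly empty, read forwards or backwards. It is \emph{closed} if it ends at its starting vertex. Every segment $W$ factors uniquely as
\[
W=Q_0\,e_1\,Q_1\cdots e_p\,Q_p,
\]
where each $Q_a$ is the longest closed initial segment of what remains, and each $e_a$ is a single step. Each $e_a$ is a move, and we call it a \emph{spine move} of $W$. Let $s_a$ be the vertex at which $Q_a$ starts and ends. The segment does not return to $s_a$ after $Q_a$, so $s_0\dots s_p$ is a path of distinct vertices.

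If $Q_a$ contains a probe, choose one whose reported vertex has minimum level, and call it the \emph{pivot} of $Q_a$. Let $W_a^-$ be the part of $Q_a$ before the pivot, read backwards, and let $W_a^+$ be the part after it. Both start at the vertex where the pivot is performed. Their \emph{anchor} is the vertex reported by the pivot. We factor the whole tour, with anchor $x$, and then recursively all segments $W_a^\pm$. Every probe becomes a pivot exactly once, so $2q+1$ segments are factored.

Each factored segment $W$, with anchor $y$, gives a comb at $y$ with spine $s_0\dots s_p$. If $Q_a$ has no probe, put $b_a=0$. Otherwise let $y_a$ be the vertex reported by its pivot, and let $b_a$ be one more than the number of spine moves of $W_a^-$. The reversed spine of $W_a^-$, followed by $y_a$, gives the required walk. The level conditions hold: all visited vertices have level at most $\ell(x)\le\ell(y)$, and all vertices reported in $W$ have level at least $\ell(y)$. Also $s_0\in N[y]$.

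A move is a spine move of at most one segment. Hence the sizes of all these combs add up to at most $2(L-q)+(2q+1)+q\le3L+1$.

Record for each step whether it is a probe, a spine move or another move, and put brackets around every $Q_a$ that contains a probe. This gives a word of length at most $3L$ over five letters, so there are at most $6^{3L}$ possible words. Within a pair of brackets, the pivot is the only probe outside all inner brackets. The spine moves of $W_a^\pm$ are the spine moves outside all inner brackets on either side of it. The word therefore determines the recursion and the shapes of all the combs.

Given the word, choose the traces from the outermost comb inwards. Each trace supplies the anchors of the next combs, and together the traces determine the output. So there are at most $6^{3L}D^{3L+1}\le(216D^4)^L$ outputs.
\end{proof}

\subsection{Gadgets}

Smallness bounds the number of labelled graphs. To use it, we realize each comb by a subgraph without symmetries.

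\begin{definition}
A \emph{gadget} of shape $(b_0,\dots,b_p)$ with \emph{root} $x$ consists of a path $s_0\dots s_p$ in $H$ with $s_0\in N[x]$, a tip $y_a$ for each $a$ with $b_a>0$, and a digraph $F$ whose arcs are oriented edges of $H$. The digraph $F$ must be inclusion-minimal subject to containing
\begin{enumerate}
\item the vertex $x$, the arc $(x,s_0)$ if $s_0\ne x$, and all arcs $(s_{a-1},s_a)$;
\item a directed path of length at most $b_a$ from $s_a$ to $y_a$, whenever $b_a>0$.
\end{enumerate}
Its \emph{trace} is its sequence of tips, and a \emph{tail} is a vertex of positive out-degree in $F$. The gadget is \emph{$\beta$-narrow} if, whenever $b_a>0$, at most $\beta^{b_a}$ distinct tips are within directed distance $b_a$ of $s_a$ in $F$.
\end{definition}

If the shape has size $k$, then $F$ has at most $k$ arcs. All its vertices are reachable from $x$, so there are at most $k+1$ of them. Every comb at $x$ gives a gadget with the same trace whose tails are low for $x$: take the union of its walks, and delete superfluous arcs and vertices.

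\begin{lemma}\label{lem:rigid}
In a gadget, the only automorphism of $F$ that fixes the root, every $s_a$ and every tip is the identity.
\end{lemma}

\begin{proof}
Suppose that the group of these automorphisms has an orbit $O$ with two distinct vertices $o$ and $o'$. All vertices of $O$ are at the same distance from $s_a$. So a shortest directed path from $s_a$ to $y_a$ meets $O$ at most once. If it contains $o'$, an automorphism sending $o'$ to $o$ turns it into a shortest path that avoids $o'$. Thus $o'$ can be deleted from $F$, contrary to minimality.
\end{proof}

\subsection{The packing lemma}

\begin{definition}
A \emph{$(\beta,D)$-packing} in $H$ is a finite set of \emph{sources}. Each source $i$ has a root $x_i$, a shape of some size $k_i$, and a set $\mathcal G_i$ of exactly $D^{k_i}$ gadgets with this root and shape. These gadgets are $\beta$-narrow and have pairwise distinct traces. We require that the roots are distinct and that every vertex $v$ has \emph{load}
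\[
\sum_i\frac{|\{\text{gadgets of $\mathcal G_i$ in which $v$ is a tail}\}|}{|\mathcal G_i|}\le2 .
\]
The \emph{size} of the packing is $\sum_ik_i$.
\end{definition}

The next lemma is the only place in this section where smallness is used.

\begin{lemma}\label{lem:pack}
For all $c,\beta\ge1$ there is an integer $D=D(c,\beta)\ge2$ with the following property. If $H$ belongs to a monotone $c$-small class, then in every $(\beta,D)$-packing of size $m$ in $H$, at least $16m$ vertices occur as tips.
\end{lemma}

\begin{proof}
Let $D=2^d$, where $d$ is a large integer. Let $X$ be the set of tips, and suppose that $|X|<16m$. We will choose four gadgets from each source in almost $D^{4m}$ ways, and encode these choices with about $D^{3m}$ code words. Put $W=m(d+1)$.

\smallskip
\noindent\emph{Step 1: many similar samples.}
A \emph{sample} selects one gadget from each $\mathcal G_i$, so there are $D^m$ samples. For a family of gadgets, let $\mu(v)$ be the number of them in which $v$ is a tail, and let $\delta(v)$ be the sum of the out-degrees of $v$ in them. The \emph{congestion} of the family is $\sum_v\mu(v)\delta(v)$.

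Expand the congestion of a uniformly random sample as a sum over ordered pairs of sources. The pairs $(i,i)$ contribute at most $m$. By independence and the bound on the loads, the other pairs contribute at most $2m$ in expectation. So at least half of the samples have congestion at most $6m$.

Let $N_i(z_1,\dots,z_t)$ be the number of gadgets of $\mathcal G_i$ whose trace begins with $z_1,\dots,z_t$. If a sample selects the trace $(z_1,\dots,z_q)$ at source $i$, define the \emph{costs}
\[
\sigma(i,t)=\left\lceil\log\frac{N_i(z_1,\dots,z_{t-1})}{N_i(z_1,\dots,z_t)}\right\rceil\qquad(t\in[q]).
\]
The logarithms telescope and $q\le k_i$, so $\sum_t\sigma(i,t)\le k_i(d+1)$. Given $i$, the prefix $z_1,\dots,z_{t-1}$ and the cost $\sigma(i,t)$, there are at most $2^{\sigma(i,t)}$ possibilities for $z_t$. Thus $z_t$ can then be specified with $\sigma(i,t)$ bits.

For $y\in X$, let $w(y)$ be the largest cost of a position at which the sample has the tip $y$, or $0$ if there is no such position. Then $\sum_yw(y)\le W$. The pair $(\sigma,w)$ is a vector of at most $17m$ nonnegative integers with sum at most $2W$. It takes at most
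\[
\binom{2W+17m}{17m}\le\bigl(e(d+2)\bigr)^{17m}
\]
values. Hence there is a set $\mathcal S$ of samples of congestion at most $6m$, all with the same $\sigma$ and the same $w$, such that
\begin{equation}\label{eq:lower}
|\mathcal S|\ge\tfrac12\,D^m\bigl(e(d+2)\bigr)^{-17m}.
\end{equation}
From now on $\sigma$ and $w$ are fixed.

\smallskip
\noindent\emph{Step 2: clusters.}
Consider a quadruple in $\mathcal S^4$. An \emph{occurrence} $(i,r,t)$ is the $t$-th position of the trace selected at source $i$ by the $r$-th sample. Its \emph{value} is the tip in that position, and its cost is $\sigma(i,t)$. Number the sources and order the occurrences lexicographically.

We partition the sources into sequences called \emph{clusters}. A new cluster starts with the first source that is not yet placed. We scan the sources of the cluster in turn, and the occurrences of each source in order. An occurrence is \emph{new} if its value $y$ has not been seen earlier in the scan of this cluster. At a new occurrence, we look at all occurrences of $y$ in unplaced sources. If there are any, we take the first one of maximum cost, call it the \emph{link} of its source, and append that source to the cluster. The cluster ends when all its sources have been scanned.

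We claim that
\begin{equation}\label{eq:new}
\text{the new occurrences of all clusters have total cost at most }2W.
\end{equation}
Fix $y$, and let $o_1,o_2,\dots$ be its new occurrences in chronological order. They lie in different clusters. Since all four samples have the same $w$, the cost of $o_1$ is at most $w(y)$. When $o_j$ was scanned, the source of $o_{j+1}$ was still unplaced. So a link was created at that moment, and its cost is at least that of $o_{j+1}$. Different pairs $(y,j)$ give different links. Each source $i$ has at most one link, of cost at most $k_i(d+1)$. The total is therefore at most $\sum_yw(y)+W\le2W$.

\smallskip
\noindent\emph{Step 3: clusters have few equality patterns.}
Number the occurrences of a cluster $1,2,\dots$ in scanning order. The \emph{pattern} of the cluster is the partition of these numbers according to equality of values. Its \emph{weight} is the sum of the $k_i$ over its sources, plus the congestions of the four samples restricted to its sources. Congestion is superadditive, so the weights of the clusters of a quadruple add up to at most $m+4\cdot6m=25m$.

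We claim that, over all quadruples, the clusters of weight $M$ have at most $B^M$ patterns, where $B$ depends only on $c$ and $\beta$.

Given such a cluster, let $U$ be the union of the underlying graphs of its gadgets. It is a subgraph of $H$ with $u\le8M$ vertices and at most $4M$ edges. Rename its vertices by a bijection onto $[u]$. Then list, for each source in scanning order, its shape, the position $(r,t)$ of its link if it has one, and its four renamed gadgets. We call this list a \emph{labelled cluster}. It does not contain the names of the sources, but it determines the pattern. By Lemma~\ref{lem:rigid}, the $u!$ bijections give $u!$ different labelled clusters.

A labelled cluster is determined by the following data, where all implied constants are absolute.
\begin{enumerate}
\item The graph $U$ on $[u]$. It belongs to the class, so there are at most $u!\,c^u$ choices.
\item For each $r\in[4]$, the union $U_r$ of the digraphs from the $r$-th sample, and also the set of roots. There are $2^{O(M)}$ choices.
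\item The shape and the link position for each root, listed by increasing label. The roots are distinct and the sizes add up to at most $M$, so there are $2^{O(M)}$ choices.
\item The digraph of each gadget. We explore it from its root inside the relevant $U_r$. At each vertex reached, one bit tells whether it is a tail. At each tail, one bit for each outgoing arc of $U_r$ tells whether that arc is in the gadget. The bits of the second kind number at most the sum of the four congestions. So $O(M)$ bits suffice.
\item The spine of each gadget, given by its first vertex and its set of arcs, and the set of tips of each gadget. There are $2^{O(M)}$ choices.
\item The trace of each gadget. By narrowness, there are at most $\beta^{4M}$ choices.
\end{enumerate}
The order of the sources follows from these data. The first source is the one without a link. Whenever a value is seen for the first time, the source appended, if any, is the unique source of the cluster whose link has that value.

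Dividing by $u!$ and summing over $u\le8M$ proves the claim.

\smallskip
\noindent\emph{Step 4: the encoding.}
We encode a quadruple in three parts.
\begin{enumerate}
\item[(a)] For each source $i$, we record whether it has a link. If it has a link $(i,r,t)$, we record $r$, $t$ and the gadget selected at $i$ by the $r$-th sample. There are at most $\prod_i(1+4k_iD^{k_i})\le(5D)^m$ possibilities.
\item[(b)] We record the weights and patterns of the clusters in order. By Step 3 there are at most $(2B)^{25m}$ possibilities.
\item[(c)] For each new occurrence $(i,r,t)$ in scanning order, we record the $\sigma(i,t)$ bits that specify its value given the preceding tips of its gadget. By~\eqref{eq:new} we can pad this string to length $2W$, so there are at most $(2D)^{2m}$ possibilities.
\end{enumerate}

A decoder that knows the packing and $\sigma$ can replay the scan. Part (b) tells it whether the current occurrence is new. If not, it copies the value from the earlier occurrence indicated by the pattern. If so, it reads the value $y$ from (c), which is possible because it knows the current source and the preceding tips of the current gadget.

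It must then find the source that was appended. From (a) it knows all links, with their values and costs. Among the links of value $y$ in unplaced sources, it takes the first one of maximum cost. This is correct: the occurrence chosen by the encoder is a link, and it was the first of maximum cost among all occurrences of $y$ in unplaced sources. If there is no such link, no source was appended.

The decoder thus recovers all traces, and hence the quadruple. Therefore
\[
|\mathcal S|^4\le\bigl(20\,(2B)^{25}\bigr)^mD^{3m}.
\]
Together with~\eqref{eq:lower} this gives $2^d\le320\,(2B)^{25}\bigl(e(d+2)\bigr)^{68}$. Since $B$ does not depend on $d$, this is false for large $d$.
\end{proof}

\subsection{Constructing the order}

We now raise every vertex that has too many traces, together with the vertices on which its gadgets concentrate. Lemma~\ref{lem:pack} shows that this process stops quickly.

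\begin{theorem}\label{thm:order}
For every $c$ there is an $A$ such that the following holds. Given $K$ and an $h$-vertex graph $H$ from a monotone $c$-small class, an $(A,K)$-good linear order of $V_H$ can be computed deterministically in time $2^{O(K)}h^{O(1)}$.
\end{theorem}

\begin{proof}
Put $K'=3K+1$, and define
\[
\beta_1=1,\qquad D_1=D(c,\beta_1),\qquad \beta_2=D_1^3,\qquad D_2=D(c,\beta_2).
\]
A \emph{violation of type $\tau\in\{1,2\}$} is a vertex $x$ and a shape of size $k$ such that the combs at $x$ of this shape have at least $D_\tau^k$ traces. For type 1 we allow only shapes with a single entry and $k\le2K'+1$. For type 2 we allow all shapes with $k\le K'$.

Start with all levels equal to $0$, and with an empty set of sources $P_{j,\tau}$ for every level $j$ and type $\tau$. While there is a violation, choose one, of type 1 if possible, and perform the following round. Let $\tau$ be its type and $j=\ell(x)$.
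\begin{enumerate}
\item Choose $D_\tau^k$ combs with distinct traces, and turn them into gadgets whose tails are low for $x$. Add them to $P_{j,\tau}$ as a source with root $x$.
\item Raise $x$ to level $j+1$. Also raise to level $j+1$ every vertex of level at most $j$ whose load in $P_{j,\tau}$ is now at least $1$.
\end{enumerate}

\noindent\emph{Each $P_{j,\tau}$ is always a $(\beta_\tau,D_\tau)$-packing.}
Levels never decrease, so its roots are distinct. A round adds at most $1$ to the load of a vertex. Once the load reaches $1$, the vertex has level above $j$ and receives no further load in $P_{j,\tau}$. So all loads stay below $2$.

Gadgets of type 1 have a single tip, so they are $1$-narrow. Consider a gadget of type 2 at the moment it is created. Let $b_a>0$, and let $Y$ be the set of its tips within directed distance $b_a$ of $s_a$. Choose $y\in Y$ of minimum level. Every $y'\in Y$ is high for $y$. It is reached from $y$ through $s_a$ by a walk of length at most $2b_a$ whose vertices, except possibly the last, are low for $y$. Thus $(y')$ is the trace of a comb at $y$ of shape $(2b_a)$. There is no violation of type 1 at this moment, so $|Y|<D_1^{2b_a+1}\le\beta_2^{b_a}$.

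\smallskip
\noindent\emph{There are at most $h$ rounds.}
Stop after any finite number of rounds. Let $R_j$ be the number of raises to a level at least $j$, where the initialization counts as $h$ raises to level $0$. At most $R_j$ vertices have level at least $j$, and they include all tips of $P_{j,\tau}$. By Lemma~\ref{lem:pack}, $P_{j,\tau}$ has size at most $R_j/16$.

Both the number of roots of a packing and the sum of its loads are at most its size. Summing over the two types, there are at most $R_j/4$ raises to level exactly $j+1$. Hence
\[
R_{j+1}\le R_j/4+R_{j+2}\qquad(j\ge0).
\]
If $R_{j+2}\le R_{j+1}/2$, this gives $R_{j+1}\le R_j/2$. Since $R_j=0$ for large $j$, downward induction yields $R_1\le R_0/2=(h+R_1)/2$. So $R_1\le h$, and every round raises a vertex.

When the process ends, there is no violation of type 2. By Lemma~\ref{lem:comb} the level function is $(216D_2^4,K)$-good, and we break ties arbitrarily.

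\smallskip
\noindent\emph{Running time.}
Each round examines $h\,2^{O(K)}$ pairs of a vertex and a shape. To test whether a given prefix extends to a trace, compute by breadth-first search the list of admissible vertices for each spine position. It remains to find a path of at most $K'$ distinct vertices that respects these lists. Deterministic color-coding~\cite{AYZ} does this in time $2^{O(K)}h^{O(1)}$. Backtracking with this test lists $D_\tau^k$ traces with their combs, or shows that there are fewer, in time $2^{O(K)}h^{O(1)}$.
\end{proof}

Theorem~\ref{thm:bdsz}, Theorem~\ref{thm:order} with $K=2n$, and Lemma~\ref{lem:dp} now give our main result. Theorem~\ref{thm:main} is the case of $(\N,+,\times)$ with one constraint for each edge of $G$.

\begin{theorem}\label{thm:general}
Let $\C$ be a hereditary, weakly sparse, small class. The value of an $n$-variable instance $I$ over a graph $H\in\C$ can be computed deterministically with $2^{O(n)}\|I\|^{O(1)}$ elementary and semiring operations.
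\end{theorem}

\section{Consequences and limits}\label{sec:cons}

\subsection{Expansion and subgraph isomorphism}

A \emph{depth-$r$ minor} is a minor whose branch sets have radius at most $r$.

\begin{corollary}
For every hereditary, weakly sparse, small class $\C$ there is an $A$ such that every depth-$r$ minor of a graph in $\C$ has minimum degree at most $A^{4r+1}$.
\end{corollary}

\begin{proof}
Take an $(A,4r+1)$-good order, and choose the branch set whose largest vertex $x$ is smallest. For each adjacent branch set, walk from $x$ to its largest vertex in at most $4r+1$ steps inside the two sets, and stop at the first vertex above $x$. This gives a tour at $x$ whose output is a single vertex of that branch set.
\end{proof}

\begin{corollary}
Let $\C$ be a hereditary, weakly sparse, small class. Whether an $n$-vertex graph $G$ is isomorphic to a subgraph, or to an induced subgraph, of an $h$-vertex graph $H\in\C$ can be decided deterministically in time $2^{O(n)}h^{O(1)}$.
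\end{corollary}

\begin{proof}
Construct $2^{O(n)}h^{O(1)}$ colorings $V_H\to[n]$ such that every $n$-set receives all colors in one of them~\cite{NSS}. For each coloring, count the homomorphisms that use all colors, by inclusion--exclusion and Theorem~\ref{thm:general}. This detects injective homomorphisms, also in the presence of lists.

For the induced problem we use random separation~\cite{CCC}. By Theorem~\ref{thm:bdsz}, $H$ has an orientation with out-degrees at most a constant $\Delta$. Using universal sets~\cite{NSS}, list $2^{O(n)}h^{O(1)}$ sets $R\subseteq V_H$ such that one of them contains the sought copy and none of its other out-neighbors. Let $o(v)$ be the number of out-neighbors of $v$ in $R$. The image of an injective homomorphism $\varphi$ into $H[R]$ spans at most $\sum_uo(\varphi(u))$ edges. So it is an induced copy if this sum equals the number of edges of $G$, and equality holds for the sought copy. We try the at most $(\Delta+1)^n$ choices of the numbers $o(\varphi(u))$ with that sum, and impose them as lists.
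\end{proof}

\subsection{Excluded topological minors}

Graphs of maximum degree $3$ do not form a small class. They have good orders nonetheless, and good orders combine along tree decompositions.

\begin{corollary}
The conclusion of Theorem~\ref{thm:general} also holds for every class that excludes a fixed topological minor.
\end{corollary}

\begin{proof}
By a theorem of Grohe and Marx~\cite{GrM}, there is a constant $a$ for which one can compute in polynomial time a tree decomposition of $H$ with the following properties. Adjacent bags share at most $a$ vertices, and every torso either has no $K_a$ minor or has at most $a$ vertices of degree above $a$. Here the \emph{torso} of a bag is its induced subgraph, with its intersection with each adjacent bag made into a clique.

Torsos of the first kind belong to a monotone small class~\cite{NSTW}, so Theorem~\ref{thm:order} applies. In a torso of the second kind, put the vertices of degree above $a$ last. If $x$ is one of them, at most $a$ vertices are high for $x$. Otherwise each step of a tour at $x$ has at most $2a+2$ options. So all torsos have $(A,2n)$-good orders, for a constant $A$.

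Root the decomposition, and let the \emph{home} of a vertex be the bag nearest the root that contains it. Order $V_H$ so that vertices with deeper homes come first, and vertices with the same home follow the order of its torso.

Let $x$ have home $B$, and let $Z$ be the intersection of $B$ with its parent (empty at the root). A tour at $x$ never visits $Z$. Hence it visits only vertices whose home is $B$ or below, and it reports only vertices of $B$. Discard the probes that report a vertex of $Z$. Each maximal stretch of the tour outside $B$ stays in the subtree of a single child $B'$. Its departure vertex, its return vertex if any, and its reported vertices all lie in $B\cap B'$, which is a clique of the torso. We can therefore perform its probes from the departure vertex and then make at most one move. The result is a tour in the torso that is no longer than the original.

For tours of length at most $L$, the discarded reports can be reinserted in at most $(a+2)^L$ ways. So the order is $((a+2)A,2n)$-good, and Lemma~\ref{lem:dp} applies.
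\end{proof}

\subsection{Faster growth}

We use cliques whose edges are subdivided slightly less than logarithmically often. Such graphs also mark the boundary of bounded twin-width~\cite{TW2}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\Gamma^{1/r}$ be obtained from a graph $\Gamma$ by replacing each edge by a path of length $r$. For odd $r\ge3$, put $t_r=\lfloor g(r)^{r/8}\rfloor$. Let $\mathcal D$ consist of all subgraphs of the graphs $K_{t_r}^{1/r}$. This class is monotone, and no member contains $K_{2,2}$.

Let $F\subseteq K_{t_r}^{1/r}$ have $m$ vertices, and let $F_0$ be the union of the replacement paths that lie entirely in $F$. Then $F$ arises from $F_0$ by attaching a rooted tree to each vertex and adding tree components. Given $F_0$, there are thus at most $4^m$ possibilities for $F$ up to isomorphism. If $F_0$ is nonempty, then $r\le m$ and $F_0$ consists of at most $m/(r-1)$ paths. For each $r$ this leaves at most $t_r^{2m/(r-1)}\le g(m)^{3m/8}$ choices for $F_0$. So the number of isomorphism types is at most $4^m\bigl(1+m\,g(m)^{3m/8}\bigr)$, which is at most $g(m)^m$ for large $m$.

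Now let $\Gamma$ be a graph with $t$ vertices and let $k\ge4$. Take the least odd $r\ge3$ with $t_r\ge t$. Since $g$ tends to infinity, $r=o(\log t)$. Put $G=K_k^{1/r}$ and $H=\Gamma^{1/r}\in\mathcal D$. If $\Gamma$ has a $k$-clique, then $G$ has a homomorphism to $H$.

Conversely, consider a homomorphism from $G$ to $H$. A subdivided triangle of $G$ is an odd cycle of length $3r$, and $H$ has no shorter cycle. So the homomorphism is injective on every subdivided triangle. Any two edges of $G$ at a vertex of $K_k$ lie in a common subdivided triangle. The image of that vertex therefore has degree at least $3$, so it is a vertex of $\Gamma$. Two vertices of $K_k$ have distinct images at distance at most $r$, so these images are adjacent in $\Gamma$. Hence $\Gamma$ has a $k$-clique.

We have $n\le k^2r$ and $h\le t^2r$. Once $t$ exceeds a computable function of $k$, we have $n\le\log t$. A plain-exponential algorithm would then detect a $k$-clique in time $t^{O(1)}$, with an exponent independent of $k$. Smaller instances can be solved by exhaustive search. This would give $\mathsf{FPT}=\mathsf W[1]$.
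\end{proof}

\section{Conclusion and Future Research}\label{sec:concl}

For hereditary, weakly sparse classes of targets, smallness alone gives a plain-exponential homomorphism algorithm. Unless $\mathsf{FPT}=\mathsf W[1]$, the constant in the growth bound cannot be replaced by a computable, nondecreasing, unbounded function. Smallness is not necessary, as bounded degree shows, but both cases are explained by good orders.

\begin{question}
Let $\C$ be a monotone class for which \textsc{Hom}$(\C)$ with lists has a plain-exponential algorithm. Under a plausible complexity assumption, is there an $A$ such that every member of $\C$ has an $(A,K)$-good order for every $K$?
\end{question}

Good orders force bounded degeneracy, so our method does not cover the dense targets handled by clique-width. Classes of bounded clique-width are small as well, which suggests the following question.

\begin{question}
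Does Theorem~\ref{thm:main} hold without weak sparsity, at least for classes of bounded twin-width?
\end{question}

It also remains open whether polynomial space suffices, as it does in~\cite{Carb}, and whether good orders can be described through the partial polymorphisms studied in~\cite{BCL}.

\end{document}
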